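# The observed fraction of a generic linear network bounds the number of time points needed to recover its dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single-cell experiments sample a population at a few time points and measure only some of the variables that drive it. Wang et al. showed that means and covariances at three equally spaced time points generically determine a linear system, provided that all variables are measured without noise and a Nyquist condition holds. We extend this result to systems of $n$ variables of which only $m$ are measured. Put $p=\lceil n/m\rceil$. For almost every linear system and initial mean and covariance, the exact means and covariances at any $p(p+2)$ time points determine the dynamics up to a change of the hidden coordinates. This holds even with uncorrelated measurement noise of unknown, time-independent variances. No bound on frequencies is needed if the time intervals are incommensurate; otherwise we assume the Nyquist condition for their greatest common divisor. Thus three arbitrarily spaced time points suffice if all variables are measured, and eight suffice if half are, in every dimension. One further time point allows for correlated measurement noise and additive intrinsic noise. For means and covariances, both counts are optimal when $n=pm$ and $m\ge 3p(p+1)$.

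---

Single-cell omics measurements usually destroy the cells that they profile. A time course therefore gives a sequence of distributions rather than a collection of trajectories. Each time point is costly, so it is important to know how many are needed before the interaction matrix $A$ of a linear model $\dot x=A(x-x_{ss})$ is determined at all.

Aalto, Lamoline and Gonçalves [1] showed that means and covariances at three time points suffice for a discrete-time linear system. Wang, Al-Radhawi, Lauffenburger and Sontag [2] proved the continuous-time result, with an unknown steady state. Their theorem assumes equal time intervals, a Nyquist bound on the frequencies of $A$, and noise-free measurement of every variable. They gave numerical evidence that three unevenly spaced time points also suffice. They also showed that a second experiment with an incommensurate interval removes the Nyquist bound, and left open whether fewer time points would do. For systems with hidden variables, they described how the slow modes can be recovered under a separation of time scales.

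Other results on population data also assume that the whole state is measured. Guan et al. [3] identify generic linear stochastic systems, and Yu and Li [4] nonlinear ones, from marginals observed over a continuum of times. Botvinick-Greenhouse and Yang [5] identify nonlinear maps from a number of densities that grows with the dimension. The theory of ensemble observability [6] allows hidden variables, but it takes the dynamics as known and recovers the initial distribution. Classical realization theory [7] recovers unknown dynamics from the means of a few variables, using a number of time points proportional to $n$.

Here we show that the dimension-free count of [1,2] survives hidden variables, with no separation of time scales. For generic systems, the number of time points is bounded in terms of the fraction $m/n$ of measured variables alone. We give an explicit bound, valid for every spacing, and prove that it is exact for all sufficiently large networks with $n/m$ an integer. The case $m=n$ settles both questions about uneven intervals raised in [2].

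## Results

### Terminology and problem formulation

Each cell has a state $x\in\mathbb R^n$ that obeys $\dot x=A(x-x_{ss})$. The dimension $n$ is known. The initial state is random, with mean $\mu_0$ and positive definite covariance $\Sigma_0$, and we write $v=\mu_0-x_{ss}$.

A measurement returns $Px+\eta$, where $P=[\,I_m\ \ 0\,]$ selects the first $m$ coordinates and $1\le m\le n$. The noise $\eta$ is centered, is independent of $x$, and has the same covariance $E$ at all times. The experiment has $T$ time points $0=t_0<t_1<\dots<t_{T-1}$. The *data* of the *model* $(A,x_{ss},v,\Sigma_0,E)$ are the means and covariances

$$
\bar y_k=Px_{ss}+Pe^{t_kA}v,\qquad K_k=Pe^{t_kA}\Sigma_0e^{t_kA^\top}P^\top+E,\qquad 0\le k<T. \tag{1}
$$

Two ambiguities cannot be avoided. The first is the choice of hidden coordinates.

**Definition 1** *A hidden change of coordinates is a real invertible matrix $G$ with $PG=P$.*

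Replacing $(A,v,\Sigma_0)$ by $(GAG^{-1},Gv,G\Sigma_0G^\top)$ leaves the data unchanged, as does changing the hidden entries of $x_{ss}$. The class of $A$ under this action determines all its eigenvalues and the measured coordinates of all its eigenvectors. If $m=n$, then $G=I$.

The second ambiguity is aliasing.

**Definition 2** *If all $t_k$ are integer multiples of some positive number, let $h$ be the largest such number, and let $\mathcal A$ be the set of real $n\times n$ matrices whose eigenvalues satisfy $|\operatorname{Im}\lambda|<\pi/h$. Otherwise the time points are incommensurate, and $\mathcal A$ is the set of all real $n\times n$ matrices.*

For equal intervals, $\mathcal A$ is the class used in [2]. Throughout,

$$p=\lceil n/m\rceil,\qquad q=\lfloor n/m\rfloor,$$

and $\mathbb S_n$ denotes the real symmetric $n\times n$ matrices. "Null" and "almost every" refer to Lebesgue measure unless stated otherwise. The standard results (M1)–(M5) that we use are stated in Methods.

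### Main theorems

**Theorem 1** *Fix any $T\ge p(p+2)$ time points. The following holds for almost every $(A,\Sigma_0,v)$, every $x_{ss}$, and every diagonal $E$.*

*Suppose that a model $(B,x_{ss}',v',\Sigma_0',E')$ with $E'$ diagonal has the same data. Then there is a hidden change of coordinates $G$ such that*

$$
e^{t_kB}=Ge^{t_kA}G^{-1}\ \text{ for all }k,\qquad v'=Gv,\qquad Px_{ss}'=Px_{ss}, \tag{2}
$$

*and also $\Sigma_0'=G\Sigma_0G^\top$ and $E'=E$. If $A,B\in\mathcal A$, then $B=GAG^{-1}$.*

No genericity is assumed of the competing model. In particular, $B$ may be singular or non-diagonalizable. Taking $m=n$ gives the following.

**Corollary 2** *Suppose that all variables are measured, at any three time points $0<s<t$, with unknown diagonal $E$. For almost every $(A,\Sigma_0,v)$ with $A\in\mathcal A$, the data determine the model among all models with matrix in $\mathcal A$ and diagonal noise covariance. If $t/s$ is irrational, there is no restriction on either matrix.*

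We next allow intrinsic noise. The state then obeys $dx=A(x-x_{ss})\,dt+d\xi_t$, where $\xi_t$ is a Brownian motion with covariance $tD$, independent of the initial state and of $\eta$. The positive semidefinite matrix $D$ is part of the model. The data are again the means and covariances of $Px+\eta$.

**Theorem 3** *Fix any $T\ge(p+1)^2$ time points and any $D$. The following holds for almost every $(A,\Sigma_0,v)$, every $x_{ss}$, and every $E$.*

*Suppose that a model $(B,x_{ss}',v',\Sigma_0',E',D')$, with $E'$ and $D'$ arbitrary, has the same data. Then (2) holds for a hidden change of coordinates $G$. If $A,B\in\mathcal A$, then $B=GAG^{-1}$.*

Theorem 3 makes no claim about the recovery of $D$, $E$ or $\Sigma_0$.

For the converse we take $D=0$. Say that the time points *fail* if, for almost every $(A,\Sigma_0,v)$, every neighborhood of the model contains uncountably many models with the same data, no two of whose interaction matrices are related by a hidden change of coordinates.

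**Theorem 4** *Any $T$ time points fail in each of the following cases.*

1. *It is known that $E=0$, and $n=pm$, $m>3p^2+3p-5$, $T<p(p+2)$.*
2. *$E$ is an unknown positive definite matrix, and $n=pm$, $m>3p^2+3p-3$, $T<(p+1)^2$.*
3. *It is known that $E=0$, and $T\le\min\{n+1,\ q(q+1)/2\}$.*

If the population and the noise are Gaussian, the data (1) determine the measured distributions, so no other statistic can do better. The first cases of the three theorems are as follows.

| Fraction measured | Time points, Theorem 1 | Optimal for | Time points, Theorem 3 | Optimal for |
|---|---|---|---|---|
| $1$ | 3 | $m\ge2$ | 4 | $m\ge4$ |
| $1/2$ | 8 | $m\ge14$ | 9 | $m\ge16$ |
| $1/3$ | 15 | $m\ge32$ | 16 | $m\ge34$ |

For arbitrary $n$ and $m$ we obtain the order of magnitude.

**Corollary 5** *Let $T^*$ be the least number of equally spaced time points whose noise-free data determine $A$ within $\mathcal A$, up to a hidden change of coordinates, for almost every $(A,\Sigma_0,v)$ with $A\in\mathcal A$. Then*

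$$\tfrac14\min\{n,\ (n/m)^2\}\le T^*\le 8\min\{n,\ (n/m)^2\}.$$

The proof of Theorems 1 and 3 has three steps. The covariances narrow the dynamics down to countably many candidates. The means, which depend linearly on $v$, then force every surviving candidate to generate the same linear space of mean sequences. Finally, that space is shown to determine the individual modes, with an extra use of the covariances when $T=3$.

**Remark 1** *For a single time course, some genericity of $A$ is necessary. Take $A=-I$ and $m=n\ge3$. For any $\Sigma_0$ and $v$ there are arbitrarily small $R\ne0$ with $R\Sigma_0+\Sigma_0R^\top=0$ and $Rv=0$. The matrix $B=-I+R$ then gives the same data at all times.*

### Covariances give the dynamics up to countably many candidates

It is convenient to let the read-out vary. We consider pairs $(C,A)\in\mathbb R^{m\times n}\times\mathbb R^{n\times n}$ and call $(CG^{-1},GAG^{-1})$ *similar* to $(C,A)$. The next lemma lets us return to $C=P$.

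**Lemma 6** *Suppose that a property of $(C,A,S,v)$, with $S\in\mathbb S_n$, is invariant under*
$$(C,A,S,v)\mapsto(CG^{-1},GAG^{-1},GSG^\top,Gv)$$
*and holds almost everywhere. Then it holds at $(P,A,S,v)$ for almost every $(A,S,v)$.*

**Proof** The map $(G,A,S,v)\mapsto(PG^{-1},GAG^{-1},GSG^\top,Gv)$ is a submersion. By (M1), the preimage of the exceptional set is null. This preimage is the product of $GL_n(\mathbb R)$ with the exceptional set at $C=P$. □

Through Lemma 9 we work in either of two settings.

- **Setting (a):** $T\ge p(p+2)$, and $\mathcal E$ is the space of diagonal $m\times m$ matrices.
- **Setting (b):** $T\ge(p+1)^2$, and $\mathcal E=\mathbb S_m$.

For $S\in\mathbb S_n$ and $E\in\mathcal E$, not necessarily positive, define

$$
\Phi(C,A,S,E)=\big(E+Ce^{t_kA}Se^{t_kA^\top}C^\top\big)_{k},\qquad
\Psi(C,A,S,E)=\Big(E+\int_0^{t_k}Ce^{sA}Se^{sA^\top}C^\top ds\Big)_{k}.
$$

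The map $\Psi$ will describe competing models with intrinsic noise. Put
$$r=mn+\tfrac12n(n+1)+\dim\mathcal E.$$

All our rank computations use one *reference pair* $(C_*,A_*)$. Partition $\{1,\dots,n\}$ into sets $I_1,\dots,I_m$ whose sizes $p_\alpha$ satisfy $q\le p_\alpha\le p$. Let $(C_*)_{\alpha i}$ be $1$ for $i\in I_\alpha$ and $0$ otherwise. Let $A_*=\operatorname{diag}(\lambda_i)$ with $\lambda_i=2^i$. The sums $\lambda_i+\lambda_j$ with $i\le j$ are distinct and nonzero.

**Lemma 7** *The differential of $\Phi$ has rank at least $r$ almost everywhere. For almost every $(C,A)$, the linear map $(S,E)\mapsto\Phi(C,A,S,E)$ is injective.*

**Proof** We differentiate at $(C_*,A_*,I,0)$ along the following directions:

- $\delta A=\operatorname{diag}(\delta\lambda_i)$;
- $\delta C$ with $\delta C_{\alpha i}=0$ for $i\in I_\alpha$;
- arbitrary $\delta S\in\mathbb S_n$ and $\delta E\in\mathcal E$.

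These form a space of dimension $n+n(m-1)+\frac12n(n+1)+\dim\mathcal E=r$.

For $\alpha\ne\beta$, the variation of the $(\alpha,\beta)$ entry at time $t$ is

$$
\sum_{i\in I_\alpha,\,j\in I_\beta}\delta S_{ij}e^{(\lambda_i+\lambda_j)t}
+\sum_{j\in I_\beta}\delta C_{\alpha j}e^{2\lambda_jt}
+\sum_{i\in I_\alpha}\delta C_{\beta i}e^{2\lambda_it}
+\delta E_{\alpha\beta}. \tag{3}
$$

All exponents in (3) are distinct. In setting (a) the last term is absent, and the number of terms is $p_\alpha p_\beta+p_\alpha+p_\beta\le p(p+2)$. In setting (b) it is at most $(p+1)^2$.

The variation of the $(\alpha,\alpha)$ entry is

$$
\sum_{i,j\in I_\alpha}\delta S_{ij}e^{(\lambda_i+\lambda_j)t}+2\sum_{i\in I_\alpha}\delta\lambda_i\,te^{2\lambda_it}+\delta E_{\alpha\alpha}. \tag{4}
$$

It involves at most $\frac12p(p+1)+p+1\le p(p+2)$ distinct functions.

Suppose that (3) and (4) vanish at all $T$ time points. By (M2), all their coefficients vanish. Each coordinate of the variation occurs as one of these coefficients, up to a factor of 2, so the variation is zero.

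The differential thus has rank at least $r$ at this point. Taking $\delta C=0$ and $\delta A=0$ gives the injectivity at $(C_*,A_*)$. Both properties are expressed by the nonvanishing of analytic minors, so they hold almost everywhere by (M1). □

Let $M_{C,A}(y,v)$ be the $m\times T$ matrix whose $k$th column is $y+Ce^{t_kA}v$. Define the *mean space*

$$L(C,A)=\{M_{C,A}(y,v):\ y\in\mathbb C^m,\ v\in\mathbb C^n\}.$$

Similar pairs have the same mean space. Call $(C',B)$ a *candidate* for $(C,A,S)$ if, for some $S'\in\mathbb S_n$ and $E,E'\in\mathcal E$,

$$\Phi(C,A,S,E)\in\{\Phi(C',B,S',E'),\ \Psi(C',B,S',E')\}. \tag{5}$$

Adding the same matrix to $E$ and $E'$ preserves (5). Hence we may prescribe $E$ without changing the set of candidates.

**Lemma 8** *For almost every $(C,A,S)$, the candidates have only countably many distinct mean spaces.*

**Proof** We first reduce to observable candidates. The subspace $\bigcap_{j\ge0}\ker C'B^j$ is $B$-invariant and lies in $\ker C'$. Passing to the quotient by it, and projecting $S'$, changes neither $\Phi$, $\Psi$ nor the mean space. So it suffices to consider observable pairs of each dimension $d\le n$. The case $d=0$ contributes one mean space.

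Let $(C',B)$ be observable of dimension $d\ge1$. The differential of the similarity action at the identity is $Z\mapsto(-C'Z,\ ZB-BZ)$. It is injective, because $C'Z=0$ and $ZB=BZ$ give $C'B^jZ=0$ for all $j$. Choose an affine subspace through $(C',B)$ complementary to its range. This *slice* has dimension $md$. By the inverse function theorem, every pair near $(C',B)$ is similar to a pair in the slice. Hence countably many slices contain a representative of every observable pair of dimension at most $n$.

For each of these slices $\mathcal S$, restrict $\Phi$ and $\Psi$ to $\mathcal S\times\mathbb S_d\times\mathcal E$. This domain has dimension at most $r$. By (M3), there is a set $\mathcal N$ of $r$-dimensional Hausdorff measure zero outside which all these restricted maps have countable fibers.

It remains to show that $\Phi^{-1}(\mathcal N)$ is null. By Lemma 7, near almost every point some $r$ coordinates of $\Phi$ form a submersion to $\mathbb R^r$. The corresponding coordinate projection of $\mathcal N$ is null in $\mathbb R^r$, so (M1) applies. The set of candidates does not depend on $E$, and the lemma follows. □

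### Means then give the mean space

**Lemma 9** *The following holds for almost every $(C,A,S,v)$. If $(C',B)$ is a candidate and $M_{C,A}(y,v)\in L(C',B)$ for some $y$, then $L(C,A)\subseteq L(C',B)$.*

**Proof** Fix $(C,A,S)$ as in Lemma 8. Every mean space contains all matrices $M_{C,A}(y,0)$. So the hypothesis says that $M_{C,A}(0,v)\in L(C',B)$. If $L(C,A)\not\subseteq L(C',B)$, this confines $v$ to a proper subspace of $\mathbb R^n$, which depends only on $L(C',B)$. There are countably many such subspaces, so the exceptional $v$ form a null set.

The full exceptional set is the projection of a set defined by analytic equations and rank conditions. It is therefore $\sigma$-compact, hence measurable, and Fubini's theorem completes the proof. □

### The mean space gives $e^{t_kA}$ when $T\ge p+3$

For $\lambda\in\mathbb C$ define column vectors

$$e(\lambda)=(e^{\lambda t_k})_k,\qquad \dot e(\lambda)=(t_ke^{\lambda t_k})_k.$$

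Note that $e(\lambda)$ determines $\dot e(\lambda)$.

Suppose that $A$ has distinct eigenvalues $\lambda_i$ with eigenvectors $w_i$, and put $c_i=Cw_i$. Then $L=L(C,A)$ is spanned by the matrices $y\,e(0)^\top$ and the $n$ *modes* $c_ie(\lambda_i)^\top$. Define

$$H(c,\lambda)=\{u\,e(\lambda)^\top+a\,c\,\dot e(\lambda)^\top:\ u\in\mathbb C^m,\ a\in\mathbb C\},\qquad H_i=H(c_i,\lambda_i).$$

Locally, $\lambda_i$ and $w_i$ can be chosen as holomorphic functions of $A$. The map $(C,A)\mapsto(c_i,\lambda_i)_{i\le n}$ is then a holomorphic submersion: the eigenvalues can be varied freely, and for fixed $A$ the map $C\mapsto(c_i)_i$ is a linear isomorphism. By (M1), a nonzero entire function of $(c_i,\lambda_i)_i$ therefore vanishes only on a null set of real pairs $(C,A)$.

**Lemma 10** *Let $T\ge p+3$. For almost every $(C,A)$, the eigenvalues are distinct and*

$$\dim\Big(L+\sum_{j\in J}H_j\Big)=n+m+m|J|\qquad\text{for all }J\subseteq\{1,\dots,n\}\text{ with }|J|\le2. \tag{6}$$

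*In particular, $M_{C,A}$ is injective.*

**Proof** The dimension is at most the right side of (6), since the $j$th mode lies in both $L$ and $H_j$. Equality is expressed by the nonvanishing of a minor that is entire in $(c_i,\lambda_i)_i$. So it suffices to check equality at the reference pair.

There the space is a direct sum over the $m$ rows. Row $\alpha$ is spanned by $e(0)$, by the $e(\lambda_i)$ with $i\in I_\alpha$, and by one more vector for each $j\in J$. That vector is $\dot e(\lambda_j)$ if $j\in I_\alpha$, and $e(\lambda_j)$ otherwise. These $p_\alpha+1+|J|\le T$ vectors are independent by (M2). Summing over $\alpha$ gives (6). □

**Lemma 11** *Let $T\ge4$. There is a countable set $\Lambda\subset\mathbb C$ such that, for $\lambda\notin\Lambda$ and $\nu,a\in\mathbb C$, the equation*
$$e(\nu)=a\,e(0)+(1-a)\,e(\lambda)$$
*forces $a\in\{0,1\}$.*

**Proof** By (M2), the vectors $e(0),\dot e(0),e(\lambda),\dot e(\lambda)$ are independent for real $\lambda\neq0$. By analyticity, they are independent for all complex $\lambda$ outside a countable set $\Lambda_0$.

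Consider a solution $(\lambda,\nu,a)$ with $\lambda\notin\Lambda_0$ and $a\notin\{0,1\}$. The partial derivatives of $e(\nu)-ae(0)-(1-a)e(\lambda)$ there are

$$-(1-a)\dot e(\lambda),\qquad \dot e(\nu)=a\dot e(0)+(1-a)\dot e(\lambda),\qquad e(\lambda)-e(0).$$

They are independent, so the solution is isolated in $\mathbb C^3$. There are thus only countably many such solutions. Adjoin their values of $\lambda$ to $\Lambda_0$. □

The next lemma says that $L$ contains no spurious modes. It is an analogue of the trisecant lemma of algebraic geometry, and its proof adapts the classical tangent-space argument; see [8]. The trisecant lemma was applied to the uniqueness of structured matrix factorizations in [9]. We give a direct proof because the curve $e(\lambda)$ need not be algebraic.

**Lemma 12** *Let $T\ge p+3$. The following holds for almost every $(C,A)$. If $c\neq0$ and $c\,e(\nu)^\top\in L$, then either $e(\nu)=e(0)$, or, for some $i$, $e(\nu)=e(\lambda_i)$ and $c$ is a multiple of $c_i$.*

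**Proof** We may assume (6). We may also assume that no eigenvalue lies in $\Lambda$, since $\det(A-zI)=0$ defines a null set for each $z$. Write

$$c\,e(\nu)^\top=y\,e(0)^\top+\sum_l a_l\,c_l\,e(\lambda_l)^\top. \tag{7}$$

We first show that, for almost every $(C,A)$, no solution of (7) has $a_ia_j\ne0$ with $i\ne j$. It suffices to work in an open set on which (6) holds and the $(c_l,\lambda_l)$ have been chosen analytically. Suppose that such solutions exist over a non-null subset. By (M4), we can choose a solution $(c,\nu,y,a)$ depending smoothly on $(C,A)$ in a smaller open set. Differentiating (7) gives

$$\sum_l a_l\big(\delta c_l\,e(\lambda_l)^\top+\delta\lambda_l\,c_l\,\dot e(\lambda_l)^\top\big)\in L+H(c,\nu).$$

This holds for all real variations of $(C,A)$, and so by complex linearity for all complex ones. By the submersion property, the $\delta c_l$ and $\delta\lambda_l$ are arbitrary. Hence

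$$L+H_i+H_j\subseteq L+H(c,\nu).$$

The left side has dimension $n+3m$ by (6). The right side has dimension at most $n+2m$, because $H(c,\nu)$ has dimension at most $m+1$ and shares the nonzero element $c\,e(\nu)^\top$ with $L$. This is a contradiction.

So at most one coefficient in (7) is nonzero. Take a row of (7) in which $c$ is nonzero, and recall that all vectors $e(\cdot)$ have first entry $1$. For some $i$ and some $a\in\mathbb C$ we get $e(\nu)=ae(0)+(1-a)e(\lambda_i)$. By Lemma 11, $e(\nu)$ equals $e(0)$ or $e(\lambda_i)$. In the second case (7) reads $(c-a_ic_i)e(\lambda_i)^\top=y\,e(0)^\top$. The vectors $e(0)$ and $e(\lambda_i)$ are independent because $M_{C,A}$ is injective, so $c=a_ic_i$. □

**Theorem 13** *Let $T\ge p+3$. The following holds for almost every $(C,A)$. If a real pair $(C',B)$ of the same size satisfies $L(C,A)\subseteq L(C',B)$, then there are a real invertible $G$ and numbers $\nu_i$ such that*

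$$C'G=C,\qquad BGw_i=\nu_iGw_i,\qquad e(\nu_i)=e(\lambda_i)\quad(1\le i\le n). \tag{8}$$

**Proof** Take $(C,A)$ as in Lemmas 10 and 12, and write $M=M_{C,A}$ and $M'=M_{C',B}$. Since $\dim L=n+m$, the map $M'$ is an isomorphism onto $L$.

Let $Bw=\nu w$ with $w\ne0$. Then $M'(0,w)=(C'w)\,e(\nu)^\top$ is a nonzero element of $L$. We cannot have $e(\nu)=e(0)$, since then $M'(-C'w,w)=0$. By Lemma 12, $e(\nu)=e(\lambda_i)$ and $C'w=ac_i$ for some $i$ and some $a\ne0$.

Suppose that $B\tilde w=\nu\tilde w+w$ for some $\tilde w$. Then

$$M'(0,\tilde w)=(C'\tilde w)\,e(\lambda_i)^\top+a\,c_i\,\dot e(\lambda_i)^\top\in L.$$

Consequently $L+H_i=L+\mathbb C^me(\lambda_i)^\top$. This space has dimension at most $n+2m-1$, contradicting (6). So $B$ is diagonalizable.

The map $M'(0,\cdot)$ sends an eigenbasis of $B$ to $n$ independent multiples of modes, so each mode occurs exactly once. After ordering and rescaling this eigenbasis $(w_i')$, we have $M'(0,w_i')=M(0,w_i)$, and the eigenvalues satisfy $e(\nu_i)=e(\lambda_i)$.

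Define $G$ by $Gw_i=w_i'$. Then $M'(0,Gv)=M(0,v)$ for all $v$. Since $M$ and $M'$ are real and $M'$ is injective, $G$ is real. The column $k=0$ gives $C'G=C$. □

### Three time points give $e^{t_kA}$ when all variables are measured

If $T\ge p(p+2)$, then $T\ge p+3$ except when $p=1$ and $T=3$. In that case we use the covariances a second time.

**Lemma 14** *Let $m=n$, and let the time points be $0<s<t$. For almost every $(A,S)$, the map $M_{I,A}$ is injective and the following holds. If*
$$L(I,A)\subseteq L(I,B)\quad\text{and}\quad\Phi(I,A,S,E)=\Phi(I,B,S',E'),$$
*then (8) holds with $C=C'=G=I$.*

**Proof** Put $b_i=e^{s\lambda_i}$ and $d_i=e^{t\lambda_i}$, and let $W$ be the matrix of eigenvectors of $A$. For almost every $(A,S)$, the following conditions hold:

- $b_i^2\ne1$, $d_i\ne1$ and $b_i\ne d_i$;
- the ratios $f_i=(d_i-1)/(b_i-1)$ are distinct;
- the diagonal entries $\sigma_i$ of $W^{-1}SW^{-\top}$ are nonzero.

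For the second condition, note that $(e^{tz}-1)/(e^{sz}-1)$ is not constant. The third excludes finitely many proper subspaces of $\mathbb S_n$ for each $A$. Since $e^{sA}-I$ is invertible, $M_{I,A}$ is injective.

Subtract the column $k=0$ from the other two columns in the inclusion of mean spaces. This shows that for every $v$ there is a $v'$ with

$$(e^{sA}-I)v=(e^{sB}-I)v',\qquad(e^{tA}-I)v=(e^{tB}-I)v'.$$

Hence $e^{sB}-I$ is invertible, and

$$(e^{tA}-I)(e^{sA}-I)^{-1}=(e^{tB}-I)(e^{sB}-I)^{-1}.$$

The left side has the distinct eigenvalues $f_i$, and the right side commutes with $B$. So $W^{-1}BW=\operatorname{diag}(\nu_i)$. With $b_i'=e^{s\nu_i}$ and $d_i'=e^{t\nu_i}$, we obtain

$$d_i'-1=f_i\,(b_i'-1). \tag{9}$$

Next, subtract the covariance at time $0$ from the other two, which removes $E$ and $E'$. Let $\sigma_i'$ be the diagonal entries of $W^{-1}S'W^{-\top}$. The diagonal entries in the eigenbasis give

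$$\sigma_i(b_i^2-1)=\sigma_i'(b_i'^2-1)\neq0,\qquad\sigma_i(d_i^2-1)=\sigma_i'(d_i'^2-1).$$

Divide the second equation by the first, and use (9) and $f_i\ne0$. The result is

$$d_i'+1=g_i\,(b_i'+1),\qquad g_i=\frac{d_i+1}{b_i+1}. \tag{10}$$

Now $f_i-g_i=2(d_i-b_i)/(b_i^2-1)\ne0$. So the linear equations (9) and (10) have a unique solution $(b_i',d_i')$. The pair $(b_i,d_i)$ solves them, and therefore $e(\nu_i)=e(\lambda_i)$. □

### Determining $A$ given the matrices $e^{t_kA}$

The next step is the usual aliasing argument; compare Lemmas 17 and 19 of [2].

**Lemma 15** *Condition (8) implies $e^{t_kB}=Ge^{t_kA}G^{-1}$ for all $k$. If also $A,B\in\mathcal A$, then $B=GAG^{-1}$.*

**Proof** The first claim holds on the basis $(Gw_i)$. Suppose that $\nu_i\ne\lambda_i$ for some $i$. Since $e(\nu_i)=e(\lambda_i)$, the difference $\nu_i-\lambda_i$ is purely imaginary, and every $t_k$ is an integer multiple of $2\pi/|\nu_i-\lambda_i|$. So the time points are commensurate and $|\nu_i-\lambda_i|\ge2\pi/h$. This is impossible if $A,B\in\mathcal A$. □

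### Fewer time points leave a continuum of systems

In this subsection the noise space is either $\mathcal E=\{0\}$, in which case we put $\varepsilon=0$, or $\mathcal E=\mathbb S_m$, in which case $\varepsilon=1$. Write $z_+=\max\{z,0\}$.

**Lemma 16** *Any $T$ time points fail if*

$$\binom m2\big(T-q^2-\varepsilon\big)_++m\Big(T-\frac{q(q+1)}2-\varepsilon\Big)_++m\,(T-q-1)_+<mn. \tag{11}$$

*When $\varepsilon=1$, the true $E$ is assumed positive definite.*

**Proof** Write $\theta=(C,A)$ and $\zeta=(y,v,S,E)$. The data lie in a space of dimension $N=Tm(m+3)/2$. They are given by a map $\Xi(\theta,\zeta)=F(\theta)\zeta$, where $F(\theta)$ is linear. Let $N-\kappa$ be the maximal rank of $F(\theta)$.

At the reference pair, different entries of the data depend on disjoint coordinates of $\zeta$. Each entry is an arbitrary combination of distinct real exponentials. Their number is $p_\alpha p_\beta+\varepsilon$ for an off-diagonal covariance entry, $p_\alpha(p_\alpha+1)/2+\varepsilon$ for a variance, and $p_\alpha+1$ for a mean. By (M2) and $p_\alpha\ge q$, the number $\kappa$ is at most the left side of (11). Hence $\kappa<mn$.

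The ranks of $d\Xi$ and $F$ are both maximal on an open set of full measure. This set is invariant under similarity and under translations of $y$ and $E$. By Lemma 6, it contains the point given by our model for almost every $(A,\Sigma_0,v)$.

Near such a point, the fiber of $\Xi$ is a manifold of dimension at least $mn+n^2+\dim\zeta-N$. On this manifold, the differential of the projection to $\theta$ has kernel $\ker F(\theta)$, of dimension $\dim\zeta-N+\kappa$. The projection therefore has rank at least $n^2+mn-\kappa>n^2$.

So the projection of any neighborhood in the fiber contains a manifold of dimension greater than $n^2$. Such a manifold cannot be covered by countably many similarity classes, each of which is a smooth image of $GL_n(\mathbb R)$. We obtain uncountably many nearby, pairwise non-similar pairs that reproduce the data. A similarity close to the identity returns each read-out to $P$. Positive definiteness of $\Sigma_0$, and of $E$ when $\varepsilon=1$, persists nearby. □

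### Proof of main theorems

Lemmas 7, 9 and 10 and Theorem 13 state properties that are invariant under similarity. By Lemma 6, we may apply them with $C=P$.

**Proof of Theorem 1** Use setting (a) with $S=\Sigma_0$. Equality of the covariances makes $(P,B)$ a candidate. Equality of the means and Lemma 9 then give $L(P,A)\subseteq L(P,B)$.

Theorem 13, or Lemma 14 when $T=3$, gives (8) with $PG=P$. Lemma 15 gives the assertions about $e^{t_kB}$ and $B$. Substituting into (1), we find

$$M_{P,A}(Px_{ss},v)=M_{P,A}(Px_{ss}',G^{-1}v'),\qquad \Phi(P,A,\Sigma_0,E)=\Phi(P,A,G^{-1}\Sigma_0'G^{-\top},E').$$

The first linear map is injective by Lemma 10 or Lemma 14, and the second by Lemma 7. The remaining assertions follow. □

**Proof of Theorem 3** Use setting (b), in which $T\ge(p+1)^2\ge p+3$. Intrinsic noise does not affect the means. The state covariance obeys $\dot\Sigma_t=A\Sigma_t+\Sigma_tA^\top+D$.

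For almost every $A$, the equation $AX+XA^\top=D$ has a unique symmetric solution $X$. Then $\Sigma_t+X=e^{tA}(\Sigma_0+X)e^{tA^\top}$, so the measured covariances are

$$\Phi\big(P,\ A,\ \Sigma_0+X,\ E-PXP^\top\big).$$

The substitution $(A,\Sigma_0)\mapsto(A,\Sigma_0+X)$ is a local diffeomorphism, so it preserves null sets.

For the competing model, the corresponding equation for $X$ may have no solution. However, we always have $\dot\Sigma_t'=e^{tB}S'e^{tB^\top}$ with $S'=B\Sigma_0'+\Sigma_0'B^\top+D'$. Its measured covariances are therefore

$$\Psi\big(P,\ B,\ S',\ E'+P\Sigma_0'P^\top\big).$$

So $(P,B)$ is a candidate. Lemma 9, Theorem 13, Lemma 15 and the injectivity of $M_{P,A}$ complete the proof as before. □

**Proof of Theorem 4** In cases 1 and 2 we have $q=p$, with $\varepsilon=0$ and $\varepsilon=1$ respectively. The left side of (11) is nondecreasing in $T$, so it suffices to take $T=p(p+2)-1+\varepsilon$. It then equals

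$$\binom m2(2p-1)+m\,\frac{p^2+3p-2}{2}+m(p^2+p-2+\varepsilon)=mn-\frac m2\big(m-3p^2-3p+5-2\varepsilon\big).$$

This is less than $mn$ under the stated hypotheses.

In case 3, the first two terms of (11) vanish, and the third is at most $m(n-q)<mn$. □

**Proof of Corollary 5** Since $q(q+1)/2\ge(n/m)^2/4$, the lower bound follows from case 3 of Theorem 4. Theorem 1 gives $T^*\le p(p+2)\le8(n/m)^2$.

It remains to recall the classical bound $T^*\le2n+1$. With $V=e^{hA}$, the means at $2n+1$ time points give

$$\bar y_{k+1}-\bar y_k=PV^k(V-I)v,\qquad 0\le k<2n.$$

For almost every $(A,v)$, the triple $(P,V,(V-I)v)$ is controllable and observable. Any $n$-dimensional triple that shares its first $2n$ such terms is similar to it [7]. This determines $V$ up to a hidden change of coordinates. On $\mathcal A$, the principal logarithm then determines $A$. □

### Genericity: bounded frequencies give an open dense set

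In [2], a generic set is also open and dense. Our theorems hold in this sense whenever the frequencies are bounded. This includes the Nyquist class for commensurate time points.

**Proposition 17** *Fix $\Omega<\infty$, and admit only matrices $A,B$ whose eigenvalues satisfy $|\operatorname{Im}\lambda|<\Omega$. Then the exceptional sets of Theorems 1 and 3 have null closure.*

**Proof** For fixed $t$, the function $e^{tz}$ is definable in $\mathbb R_{\mathrm{an,exp}}$ on every horizontal strip of finite width. The matrix $e^{tB}$ is obtained by Hermite interpolation of this function at the eigenvalues of $B$, and there are finitely many multiplicity patterns. So $e^{tB}$ is a definable function of the admitted matrices $B$.

The same holds for $\int_0^te^{s\mathcal L}ds$, where $\mathcal L(X)=BX+XB^\top$. Indeed, this integral is a block of the exponential of $t\begin{pmatrix}\mathcal L&I\\0&0\end{pmatrix}$, whose eigenvalues also lie in a fixed strip.

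The set of triples $(A,\Sigma_0,v)$ for which the conclusion fails is therefore definable. It is null by Theorem 1 or Theorem 3, so its closure is null by (M5). □

## Discussion

We have shown that, for generic linear systems, the three-time-point theorem is the first case of a family of results indexed by $p=\lceil n/m\rceil$. The count $p(p+2)$ can be read off from (3). The covariance of two measured variables must resolve $p^2$ products of modes, together with $2p$ weights that describe how the modes of each variable enter the other. Variances involve fewer terms, which is why unknown uncorrelated measurement noise costs no extra time point. Correlated and intrinsic noise add one constant term to (3), and hence one time point.

Corollary 5 also shows when single-cell resolution changes the order of the number of time points. The classical count from population means is of order $n$. Covariances reduce this order precisely when $m$ is much larger than $\sqrt n$.

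Several limitations remain. The results concern exact moments and give no sample sizes. In particular, incommensurate time points exclude exact aliases, but estimation from finite samples will still require some bound on the frequencies. Genericity refers to the space of all matrices, so a prescribed sparsity pattern may lie in the exceptional set. Finally, we have determined the exact threshold only when $m$ divides $n$ and $m$ is large relative to $p$. For other ratios, a count of parameters suggests a threshold near $(1+n/m)^2-1$ for large $m$, which we have not proved.

## Methods

### Standard results used in the proofs

**(M1)** A real or complex valued analytic function on a connected open subset of $\mathbb R^d$ is either identically zero or has a null zero set. The preimage of a null set under a smooth submersion is null.

**(M2)** Let $\gamma_j$ be distinct real numbers, and let $Q_j$ be real polynomials, not all zero, with $\deg Q_j<d_j$. Then $\sum_jQ_j(t)e^{\gamma_jt}$ has at most $\sum_jd_j-1$ real zeros [10]. Consequently, the values of the functions $t^le^{\gamma_jt}$, $0\le l<d_j$, at $T$ distinct real points span a space of dimension $\min\{T,\sum_jd_j\}$.

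**(M3)** Let $f:\mathbb R^d\to\mathbb R^N$ be $C^1$, with $d\le r\le N$. Then $f^{-1}(z)$ is countable for all $z$ outside a set of $r$-dimensional Hausdorff measure zero. If $d<r$, the whole image has measure zero. If $d=r$, the area formula [11] shows that almost every fiber meets each closed ball of integer radius about the origin in a finite set.

**(M4)** Let $Z$ be a real analytic subset of an open set in $\mathbb R^d\times\mathbb R^{d'}$. If the projection of $Z$ to $\mathbb R^d$ is not null, then $Z$ contains the graph of a smooth map defined on a nonempty open subset of $\mathbb R^d$. Indeed, $Z$ is a countable union of analytic submanifolds [12]. By Sard's theorem, the projection is a submersion at some point of one of them.

**(M5)** The structure $\mathbb R_{\mathrm{an,exp}}$, generated by the restricted analytic functions and the real exponential, is o-minimal. A null set definable in it has dimension less than that of the ambient space, and so does its closure, which is therefore null [13].

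## References

1. Aalto, A., Lamoline, F. & Gonçalves, J. Linear system identifiability from single-cell data. *Syst. Control Lett.* **165**, 105287 (2022).
2. Wang, S., Al-Radhawi, M. A., Lauffenburger, D. A. & Sontag, E. D. Recovering biomolecular network dynamics from single-cell omics data requires three time points. *npj Syst. Biol. Appl.* https://doi.org/10.1038/s41540-024-00424-7 (2024).
3. Guan, V. et al. Identifying drift, diffusion, and causal structure from temporal snapshots. *J. Mach. Learn. Res.* **27** (2026); arXiv:2410.22729.
4. Yu, P. & Li, Q. On the identifiability of autonomous stochastic differential equations from time marginals. arXiv:2612.19814 (2026).
5. Botvinick-Greenhouse, J. & Yang, Y. On the unique recovery of transport maps and vector fields from finite measure-valued data. arXiv:2604.07671 (2026).
6. Zeng, S., Waldherr, S., Ebenbauer, C. & Allgöwer, F. Ensemble observability of linear systems. *IEEE Trans. Autom. Control* **61**, 1452–1465 (2016).
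7. Sontag, E. D. *Mathematical Control Theory: Deterministic Finite Dimensional Systems*, 2nd edn, Ch. 6 (Springer, 1998).
8. Chiantini, L. & Ciliberto, C. Weakly defective varieties. *Trans. Am. Math. Soc.* **354**, 151–178 (2002).
9. Domanov, I. & De Lathauwer, L. Generic uniqueness of a structured matrix factorization and applications in blind source separation. arXiv:1601.01173 (2016).
10. Pólya, G. & Szegő, G. *Problems and Theorems in Analysis II*, Part V, Problem 75 (Springer, 1976).
11. Federer, H. *Geometric Measure Theory*, §3.2 (Springer, 1969).
12. Bierstone, E. & Milman, P. D. Semianalytic and subanalytic sets. *Publ. Math. IHÉS* **67**, 5–42 (1988).
13. van den Dries, L. & Miller, C. Geometric categories and o-minimal structures. *Duke Math. J.* **84**, 497–540 (1996).
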